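# Choosing a partial area under the ROC curve after seeing the data: universal critical values and the price of selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two diagnostic markers are often compared through the partial areas under their ROC curves, for a window of false and true positive rates fixed in advance. We determine what it costs to choose the window from the data. Let $\gamma$ be the efficiency gain of a window: the null variance of the total area difference divided by that of the partial area difference. We show that a critical value depending only on $\gamma$ gives confidence bounds for all windows at once. Their worst-case asymptotic coverage, over all ROC curves and all dependence structures, equals a boundary non-crossing probability of Brownian motion. Neither smoothness nor resampling is needed. The price of selection is $\sqrt{2\log\gamma}+O(1)$ standard errors, or $\sqrt{2\log\log\gamma}+O(1)$ if only the false positive bound is chosen. In the worst case no test can lower it by more than an additive constant. We also settle the local form of the conjecture that partial areas are more efficient than total areas. It holds for pairwise comparisons, at every sample size and under any dependence, and fails for every other contrast.

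## 1. Introduction

Many diagnostic trials measure two biomarkers on the same subjects and ask which of them better separates the diseased from the non-diseased. The standard analysis compares the areas under the two receiver operating characteristic (ROC) curves [4]. This total area (AUC) can hide an advantage that is confined to a range of cut-off values, which is the reason for using partial areas [18, 19]. In the version of Yang et al. [19], one fixes an upper bound $p$ for the false positive rate and a lower bound $q$ for the true positive rate. The partial AUC is the area under the curve inside the *window* $[0,p]\times[q,1]$.

Wechsung and Konietschke [17] developed multiple contrast tests for a fixed window and left two problems open. The first is their conjecture that contrasts of partial AUCs are estimated more precisely than contrasts of total AUCs (see [11] for a related study). Their heuristic argument leaves open whether strong dependence between the markers can reverse the comparison.

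The second problem is that the best window depends on the unknown distributions. They recommend trying several windows. In their prostate cancer data one of five windows has a p-value of 0.015, which becomes 0.075 after Holm's adjustment. Such an adjustment grows without bound as more windows are tried.

Whole ROC curves can be compared by permutation [16] or by bootstrap bands [7]. These methods rely on exchangeability or on a fixed smooth distribution. They do not say how much a search over windows costs, or whether that cost can be avoided.

We show that the two problems are linked: the variance ratio $\gamma$ of the first determines the multiplicity adjustment for the second.

1. For two markers with the same ROC curve, no dependence can reverse the variance comparison. For any contrast involving three or more markers, it can be reversed by an arbitrary factor (Theorem 1).
2. A critical value $c(\gamma)$ is valid for all windows and all distributions exactly when it is valid for the increments of Brownian motion (Theorem 2). This is the main result.
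3. The resulting tests attain the minimax detection boundary up to an additive constant (Theorem 3).

The penalty $\sqrt{2\log(\cdot)}$ is due to Dümbgen and Spokoiny [5] for white noise; see [12] for two independent samples and [10] for recent developments. For paired ROC curves the covariance depends on two unknown copulas and on the curves themselves. To our knowledge, no calibration free of these quantities was known. Our Gaussian comparison adapts a device that Adler and Brown [1] used for the bivariate Kolmogorov–Smirnov limit. Our lower bound ends with a classical truncation argument [8].

Section 2 sets out the model and Section 3 the confidence bounds. Section 4 states the results, Section 5 describes the least favourable distributions, and Section 6 discusses consequences and limitations. All proofs are in the Appendix.

## 2. The model and its parameters

**Definition 1.** We observe independent vectors $\xi_1,\dots,\xi_\alpha\sim P^{(0)}$ from non-diseased subjects and $\eta_1,\dots,\eta_\beta\sim P^{(1)}$ from diseased subjects, with values in $\mathbb R^\kappa$. The marginal distribution functions are $F_i,G_i$, and their empirical versions are $\mathbb F_i,\mathbb G_i$. The model $\mathcal P$ consists of all pairs $P=(P^{(0)},P^{(1)})$ with continuous marginals. Limits refer to $n=\alpha+\beta\to\infty$ with $\alpha/n\to\lambda\in(0,1)$. ∎

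All statistics below depend only on ranks, so tied data can be brought into this model by breaking ties at random.

**Definition 2.** For $u,v\in(0,1)$, the ROC curve of marker $i$ and its inverse are
$$R_i(u)=1-G_i(F_i^{-1}(1-u)),\qquad T_i(v)=1-F_i(G_i^{-1}(1-v)).$$
Both are set to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $(p,q)\in[0,1]^2$ the partial AUC is
$$\theta_{p,q}(i)=\int_0^p(R_i(u)-q)_+\,du=\int_q^1(p-T_i(v))_+\,dv, \tag{1}$$
and $\Delta_{p,q}=\theta_{p,q}(1)-\theta_{p,q}(2)$. Replacing $F_i,G_i$ by $\mathbb F_i,\mathbb G_i$ defines $\hat R_i,\hat T_i,\hat\theta_{p,q}$ and $\hat\Delta_{p,q}$. ∎

When $\alpha p$ and $\beta q$ are integers, $\hat\theta_{p,q}$ is the trimmed Mann–Whitney statistic of [17]. The total AUC is $\theta_{1,0}$. We consider the hypotheses $H_0^{p,q}:\Delta_{p,q}\le0$ for all windows in one of the families
$$\mathcal W_1=[0,1]\times\{0\},\qquad \mathcal W_2=[0,1]^2.$$
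In $\mathcal W_1$ only the false positive rate is restricted.

Define the placement values $Y_i=1-G_i(\xi(i))$ and $X_i=1-F_i(\eta(i))$. Write
$$[z]_a^b=(\min(z,b)-a)_+,$$
which is the length of the part of $[a,b]$ below $z$. For a contrast vector $d$, Fubini's theorem turns the asymptotic variance of $\sqrt n\langle d,\hat\theta_{p,q}\rangle$ in [17, Theorem 2] into
$$\sigma^2_{p,q}(d)=\frac1\lambda\operatorname{var}\sum_i d_i[Y_i]_q^{R_i(p)}+\frac1{1-\lambda}\operatorname{var}\sum_i d_i[X_i]_{T_i(q)}^p. \tag{2}$$
Except in Theorem 1(b) and Section 6.3, we take $\kappa=2$.

## 3. Confidence bounds for all windows

**Definition 3.** Let
$$f_{p,q}=[Y_1]_q^{R_1(p)}-[Y_2]_q^{R_1(p)},\qquad g_{p,q}=[X_2]_{T_1(q)}^p-[X_1]_{T_1(q)}^p.$$
The *null standard error* $s_{p,q}$ and the *efficiency gain* $\gamma_{p,q}$ are given by
$$s_{p,q}^2=\frac{\mathrm Ef_{p,q}^2}{\alpha}+\frac{\mathrm Eg_{p,q}^2}{\beta},\qquad \gamma_{p,q}=\frac{s_{1,0}^2}{s_{p,q}^2}.\qquad ∎$$

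We always have $s_{p,q}\le s_{1,0}$. If $R_1=R_2$, then $ns_{p,q}^2$ tends to (2) with $d=(1,-1)$.

**Definition 4.** Fix $\varepsilon=\varepsilon_n\le\sqrt{(\log n)/n}$ with $\sqrt n\,\varepsilon_n\to\infty$. Put
$$\hat R^+(p)=\max_i\hat R_i(p+\varepsilon)+\varepsilon,\qquad \hat R^-(p)=\min_i\hat R_i(p-\varepsilon)-\varepsilon,$$
and define $\hat T^\pm(q)$ in the same way. The *edge width* of a window is
$$\hat w_{p,q}=\hat R^+(p)-\hat R^-(p)+\hat T^+(q)-\hat T^-(q).$$
With $\hat Y_{ir}=1-\mathbb G_i(\xi_r(i))$ and $\hat X_{il}=1-\mathbb F_i(\eta_l(i))$, let
$$\hat s_{p,q}^2=\frac1{\alpha^2}\sum_{r=1}^\alpha\Big([\hat Y_{1r}]_q^{\hat R^+(p)}-[\hat Y_{2r}]_q^{\hat R^+(p)}\Big)^2+\frac1{\beta^2}\sum_{l=1}^\beta\Big([\hat X_{1l}]_{\hat T^-(q)}^p-[\hat X_{2l}]_{\hat T^-(q)}^p\Big)^2.\qquad ∎$$

The statistic $\hat s_{1,0}^2$ is an uncentred version of the variance estimator of [4]. For every data set, $\hat s_{p,q}\le\hat s_{1,0}$.

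**Definition 5.** A *critical function* is a nondecreasing $c:[1,\infty)\to(0,\infty)$ for which $c(\gamma)/\sqrt\gamma$ is nonincreasing. Put $\tau(s,S)=s\,c(S^2/s^2)$ for $0<s\le S$, and $\tau(0,S)=0$. With $\rho_n=(\log n)^5/n$, the lower confidence bound for $\Delta_{p,q}$ is
$$\hat\ell_{p,q}=\hat\Delta_{p,q}-\tau(\hat s_{p,q},\hat s_{1,0})-3\varepsilon_n\hat w_{p,q}-\rho_n. \tag{3}$$
We reject $H_0^{p,q}$ if $\hat\ell_{p,q}>0$. ∎

Thus we subtract $c(\hat\gamma)$ standard errors and a remainder term, which we discuss in Section 6.1. A critical function is continuous. The function $\tau$ is nondecreasing in both arguments and homogeneous of degree one.

## 4. Main results

We begin with the efficiency conjecture. Power against local alternatives is governed by the variances at equal ROC curves, so this is the case we treat.

**Theorem 1.**

(a) *Let $R_1=R_2$. For all sample sizes and any dependence between the markers, $\operatorname{var}\hat\Delta_{p,q}$ is nondecreasing in $p$ and nonincreasing in $q$. In particular,*
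$$\operatorname{var}\hat\Delta_{p,q}\le\operatorname{var}\hat\Delta_{1,0}.$$

(b) *Let $d$ be a contrast with at least three nonzero entries. Let every marker be $N(0,1)$ in the non-diseased and $N(\mu,1)$ in the diseased. Let $(p,q)\ne(1,0)$ be a window with positive partial AUC. Then for every $M$ there are jointly normal $P^{(0)},P^{(1)}$ with these marginals such that $\sigma_{p,q}^2(d)>M\sigma^2_{1,0}(d)$.*

The next definition describes the windows for which the remainder in (3) is negligible. It is not needed for validity.

**Definition 6.** Let $w_{p,q}$ be defined like $\hat w_{p,q}$, with $R_i,T_i,2\varepsilon_n$ in place of $\hat R_i,\hat T_i,\varepsilon_n$. A sequence of distributions $P_n$ and windows $(p,q)=(p_n,q_n)$ is *regular* if
$$w_{p,q}\sqrt{(\log n)/n}+\rho_n=o(s_{p,q}).\qquad ∎$$

Let $\nu_0$ and $\nu_1$ be the empirical measures of the two samples minus $P^{(0)}$ and $P^{(1)}$, respectively. Put $L_{p,q}=\nu_0f_{p,q}+\nu_1g_{p,q}$. "With high probability" means with probability tending to one uniformly over $\mathcal P$. The letter $C$ denotes constants that depend only on $\lambda$.

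**Lemma 1.** *With high probability, the following hold for all $(p,q)\in[0,1]^2$, where $r_n=C\sqrt{\log n}/n$:*
$$|\hat\Delta_{p,q}-\Delta_{p,q}-L_{p,q}|\le3\varepsilon_n\hat w_{p,q}+C(\log n)/n,\qquad \hat w_{p,q}\le w_{p,q}, \tag{4}$$
$$-r_n\le\hat s_{p,q}-s_{p,q}\le r_n+C\hat w_{p,q}/\sqrt n,\qquad|\hat s_{1,0}-s_{1,0}|\le r_n. \tag{5}$$
*Along a regular sequence with $c(\gamma_{p,q})=O(\sqrt{\log n})$,*
$$\hat\ell_{p,q}=\Delta_{p,q}+L_{p,q}-c(\gamma_{p,q})\,s_{p,q}+o_P(s_{p,q}). \tag{6}$$

For a standard Brownian motion $B$, let
$$\pi_1(c)=\Pr\{B(t)\le\sqrt t\,c(1/t)\ \text{ for all }0<t\le1\},$$
$$\pi_2(c)=\Pr\{B(t)-B(u)\le\sqrt{t-u}\;c(1/(t-u))\ \text{ for all }0\le u<t\le1\}.$$
Let $\mathcal I_2$ be the set of intervals $(t_1,t_2]\subset(0,2]$ with endpoints in $n^{-1}\mathbb Z$. Let $\mathcal I_1$ consist of those with $t_1=0$. A process indexed by intervals is *additive* if its value on the union of two adjacent intervals is the sum of its values on them.

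**Lemma 2.** *Let $Z,Z'$ be independent, centred, additive Gaussian processes on $\mathcal I_2$. Suppose that all covariances of $W=Z+Z'$ are nonnegative. Let $s(I)^2=\operatorname{var}W(I)$ and $S=s((0,2])$. If $j\in\{1,2\}$ and $\pi_j(c)>1/2$, then*
$$\Pr\{Z(I)\le\tau(s(I),S)\text{ for all }I\in\mathcal I_j\}\ge\pi_j(c).$$

We call $R$ *bi-Lipschitz* if it is an increasing bijection of $[0,1]$ and both $R$ and $R^{-1}$ are Lipschitz.

**Theorem 2.** *Let $j\in\{1,2\}$, and let $c$ be a critical function with $\pi_j(c)>1/2$. Then*
$$\lim_{n\to\infty}\ \inf_{P\in\mathcal P}\ \Pr\nolimits_P\big\{\Delta_{p,q}\ge\hat\ell_{p,q}\text{ for all }(p,q)\in\mathcal W_j\big\}=\pi_j(c).$$
*The limit is unchanged if the infimum is restricted to distributions with $R_1=R_2=R$, for any given bi-Lipschitz $R$.*

The infimum includes curves with jumps and markers that are arbitrarily close to identical. To choose $c$, put
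$$\Gamma_1(\gamma)=\sqrt{2\log\log(e^e\gamma)},\qquad\Gamma_2(\gamma)=\sqrt{2\log(e\gamma)}.$$
For $z\ge0$, the function $z+\Gamma_j$ is a critical function. Moreover $\pi_j(z+\Gamma_j)\to1$ as $z\to\infty$. For $j=1$ this follows from Kolmogorov's integral test [9, §1.8], and for $j=2$ from [5, Theorem 2.1]. For $\delta\in(0,1/2)$, let $z_{j,\delta}$ be the smallest $z\ge0$ with $\pi_j(z+\Gamma_j)\ge1-\delta$.

**Corollary 1.** *With $c=z_{j,\delta}+\Gamma_j$, the tests of $H_0^{p,q}$, $(p,q)\in\mathcal W_j$, asymptotically control the family-wise error rate at level $\delta$, in the strong sense and uniformly over $\mathcal P$. The bound (3) keeps its asymptotic level under any data-dependent choice of the window.*

**Theorem 3.** *Let $j\in\{1,2\}$ and $\delta\in(0,1/2)$.*

(a) *With $c=z_{j,\delta}+\Gamma_j$, along every regular sequence,*
$$\Pr\{\hat\ell_{p,q}>0\}=\Phi\Big(\frac{\Delta_{p,q}}{s_{p,q}}-\Gamma_j(\gamma_{p,q})-z_{j,\delta}\Big)+o(1).$$

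(b) *Let $R$ be bi-Lipschitz, $x\in\mathbb R$ and $\zeta>0$. There is $P_0$ with $R_1=R_2=R$ that has the following property. For any tests $\varphi_n$ with $\limsup\mathrm E_{P_0}\varphi_n\le\delta$, there is a regular sequence of distributions $P_n$ and windows in $\mathcal W_j$ such that*
$$\liminf\Big(\frac{\Delta_{p,q}}{s_{p,q}}-\Gamma_j(\gamma_{p,q})\Big)\ge x,\qquad\limsup\mathrm E_{P_n}\varphi_n\le\delta+(1-\delta)\Phi(x)+\zeta.$$

So $\Gamma_j(\gamma)$ standard errors is the detection boundary. Effects that exceed it by a large constant are detected and located. Effects that fall short of it by a large constant can escape every test, including tests that know $P_0$ and are not based on ranks.

## 5. The least favourable distributions

The worst case arises when two readers agree on a coarse category but order the subjects within each category independently.

**Definition 7.** Let $R$ be bi-Lipschitz and $0=u_0<\dots<u_K=1$. The *stratified model* is as follows.

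- A non-diseased subject falls in stratum $k$ with probability $u_k-u_{k-1}$. Given $k$, we draw $U_1,U_2$ independently and uniformly from $(u_{k-1},u_k]$ and set $\xi(i)=-R(U_i)$.
- A diseased subject falls in stratum $k$ with probability $R(u_k)-R(u_{k-1})$. Given $k$, we draw $V_1,V_2$ independently and uniformly from $(R(u_{k-1}),R(u_k)]$ and set $\eta(i)=-V_i$. ∎

Both ROC curves equal $R$, and the placement values are $Y_i=R(U_i)$ and $X_i=R^{-1}(V_i)$. Write $f_k,g_k,s_k,L_k$ for the quantities belonging to the window $(u_k,R(u_{k-1}))$. Then
$$f_k=(Y_1-Y_2)\mathbf 1\{\text{stratum }k\},\qquad g_k=(X_2-X_1)\mathbf 1\{\text{stratum }k\}.$$
These functions have mean zero, and their supports are disjoint for different $k$. Hence
$$(L_k/s_k)_{k\le K}\rightsquigarrow N(0,I_K),\qquad ns_k^2\to v_k\asymp(u_k-u_{k-1})^3, \tag{7}$$
with constants depending only on $R$ and $\lambda$. For $k<l$, the window $(u_l,R(u_k))$ has linear term $L_{k+1}+\dots+L_l$ and squared standard error $s_{k+1}^2+\dots+s_l^2$. It is regular because $w_{p,q}=O(\varepsilon_n)$. In this model, searching over windows therefore includes scanning a Gaussian random walk.

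## 6. Discussion

### 6.1. Accuracy of the error rate

The term $3\varepsilon_n\hat w_{p,q}$ in (3) covers two situations. One is a jump of a curve at the edge of the window, where trimmed statistics need not be asymptotically normal [14]. The other is a gap between the two curves at that edge. In both the bound is conservative, by a term of order $\varepsilon_n$.

If $R_1=R_2$ and this curve and its inverse are Hölder continuous, as binormal curves are, the whole remainder is $o_P(n^{-1/2})$ uniformly in $(p,q)$. The same holds when the marginal distribution functions are perturbed by $O(n^{-1/2})$.

Theorems 2 and 3 are asymptotic. We have not optimised $\rho_n$, which may be multiplied by any positive constant, and we make no claim about small samples.

### 6.2. Power comparison

Suppose the difference between the curves lies in a regular window with gain $\gamma$. The total AUC test needs an effect of order $s_{1,0}=\sqrt\gamma\,s_{p,q}$. Our test needs about $\sqrt{2\log\gamma}\,s_{p,q}$ when $\gamma$ is large. Knowing the window would reduce the sample size by the factor $\gamma$, and a factor of order $\gamma/\log\gamma$ remains when it is unknown.

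Conversely, the total AUC is itself a window, with $\gamma=1$. Searching all other windows raises its critical value only by a constant that depends on $\delta$.

### 6.3. Conclusion

The window need not be specified in advance, and the adjustment does not depend on how many windows are inspected. For $\kappa$ markers, Corollary 1 can be applied to every ordered pair at level $\delta/(\kappa(\kappa-1))$. Each contrast is a nonnegative combination of pairwise differences, so this gives two-sided bounds for all contrasts and all windows. That is the family proposed in the conclusion of [17].

Our sharpness statements concern one-sided pairwise comparisons and the worst-case distribution. At a particular distribution, smaller critical values may suffice.

## Appendix. Proofs

We use the inequalities of Hoeffding, Bernstein and Dvoretzky–Kiefer–Wolfowitz (DKW), Le Cam's third lemma [15], and the following three results.

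- **Slepian [13].** Let $W,W'$ be centred Gaussian vectors with equal variances, and let every covariance of $W$ be at least the corresponding one of $W'$. Then $\Pr\{W\le x\}\ge\Pr\{W'\le x\}$ for every vector $x$.
- **Ehrhard [6].** For a standard Gaussian measure $\mathsf g$ and convex sets $A,A'$ of positive measure, $2\Phi^{-1}(\mathsf g(\frac12A+\frac12A'))\ge\Phi^{-1}(\mathsf g(A))+\Phi^{-1}(\mathsf g(A'))$.
- **Gaussian approximation [2, Proposition 2.1].** Consider a sum of $n\ge4$ independent centred vectors in $\mathbb R^m$ whose coordinates are bounded by $M$. Suppose each coordinate of the sum has variance one. Then the probability of any hyperrectangle differs from its value under the centred normal law with the same covariance by at most an absolute constant times $(M^2\log^7(mn))^{1/6}$.

The variables $U_i=1-F_i(\xi(i))$ and $V_i=1-G_i(\eta(i))$ are uniform. Almost surely $\xi(i)=F_i^{-1}(1-U_i)$ and $\eta(i)=G_i^{-1}(1-V_i)$. Consequently, almost surely,
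$$Y_i=R_i(U_i),\qquad X_i=T_i(V_i),\qquad \xi(i)<\eta(i)\iff V_i<Y_i\iff X_i<U_i. \tag{8}$$

**Windows as intervals.** The points $(1-F_1(z),1-G_1(z))$, $z\in[-\infty,\infty]$, form a continuous monotone curve from $(0,0)$ to $(1,1)$. Parametrise it as $(x(t),y(t))$ with $x(t)+y(t)=t\in[0,2]$. For $I=(t_1,t_2]$ put
$$f_I=[Y_1]_{y(t_1)}^{y(t_2)}-[Y_2]_{y(t_1)}^{y(t_2)},\qquad g_I=[X_2]_{x(t_1)}^{x(t_2)}-[X_1]_{x(t_1)}^{x(t_2)}.$$
Define $L(I)$ and $s(I)$ from $f_I,g_I$ as before. Both functions are additive in $I$, and $|f_I|+|g_I|\le|I|$. Whatever $I$ is, $f_I$ is zero or has the sign of $Y_1-Y_2$, and $g_I$ is zero or has the sign of $X_2-X_1$. Therefore
$$f_If_J\ge0,\qquad g_Ig_J\ge0\qquad\text{for all }I,J. \tag{9}$$
In particular, $s(I)$ is monotone under inclusion.

The points $(T_1(q),q)$ and $(p,R_1(p))$ lie on the curve. Hence $(f_{p,q},g_{p,q})=(f_I,g_I)$ for the possibly empty interval
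$$I_{p,q}=(q+T_1(q),\,p+R_1(p)].$$
This interval starts at $0$ if $q=0$. For any $I$, let $I^\circ$ be its largest subinterval in $\mathcal I_2$, which may be empty. Passing from $I$ to $I^\circ$ changes $f_I$ and $g_I$ by at most $2/n$.

### Proof of Theorem 1

(a) Let $R=R_1=R_2$. Divide the unit square into $\alpha\times\beta$ equal cells. By (8), cell $(r,l)$ lies under $\hat R_i$ if and only if $V_{i,(l)}<R(U_{i,(r)})$, where the parentheses denote order statistics. So the area under $\hat R_i$ within a Borel set $Q$ equals $h_Q(Z_i)$, where
$$Z_i=(U_{i1},\dots,U_{i\alpha},1-V_{i1},\dots,1-V_{i\beta}).$$
The function $h_Q$ is coordinatewise nondecreasing and is the same for both markers. The pairs $(Z_{1k},Z_{2k})$ are independent over $k$ and have uniform marginals.

We argue one coordinate at a time, as in the proof of Harris's correlation inequality. Consider $\mathrm E\,h_Q(Z_1)h_{Q'}(Z_2)$ and condition on all pairs but the $k$th. The two factors become nondecreasing functions of $Z_{1k}$ and $Z_{2k}$. By the rearrangement inequality, replacing $Z_{2k}$ by $Z_{1k}$ does not decrease the expectation. Doing this for each $k$ in turn gives
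$$\mathrm E\,h_Q(Z_1)h_{Q'}(Z_2)\le\mathrm E\,h_Q(Z_1)h_{Q'}(Z_1).$$
The same holds with the markers exchanged. Hence the centred variables $D_Q=h_Q(Z_1)-h_Q(Z_2)$ satisfy $\mathrm ED_QD_{Q'}\ge0$ for all $Q,Q'$. If $Q\subset Q'$, then $D_{Q'}=D_Q+D_{Q'\setminus Q}$, and so $\operatorname{var}D_{Q'}\ge\operatorname{var}D_Q$.

(b) After relabelling and rescaling, $d_1,d_2>0$ and $d_1+d_2=1$. Let $N,N'$ be independent standard normal variables. For small $t>0$ put $\xi(i)=N$ for $i\ge3$, and
$$\xi(1)=N\cos(d_2t)+N'\sin(d_2t),\qquad\xi(2)=N\cos(d_1t)-N'\sin(d_1t).$$
Let $\eta$ be an independent copy of $\xi$ with $\mu$ added to each coordinate. Each variance in (2) is then the second moment of
$$H=d_1h(\xi(1))+d_2h(\xi(2))-h(N)$$
for some function $h$.

For the total AUC, $h$ has bounded first and second derivatives. The terms of order $t$ in the Taylor expansion cancel, so $\sigma_{1,0}^2(d)=O(t^4)$.

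For the window $(p,q)$, the first variance has $h(z)=[1-\Phi(z-\mu)]_q^{R_1(p)}$. The assumptions on the window imply that $h$ has a kink at some finite $z_0$. Near $z_0$ it is the sum of a function with Lipschitz derivative and a nonzero multiple of $(z-z_0)_+$. Consider the event $\{|N-z_0|\le d_1d_2t/4,\ 1\le N'\le2\}$, whose probability is of order $t$. On this event the smooth part contributes $O(t^2)$ to $H$, whereas
$$d_1(\xi(1)-z_0)_++d_2(\xi(2)-z_0)_+-(N-z_0)_+\ge d_1d_2t/2-O(t^2).$$
Thus $\sigma_{p,q}^2(d)$ is at least a constant times $t^3$. Let $t\to0$. ∎

### Proof of Lemma 1

*Step 1: envelopes.* By DKW, with high probability all four empirical distribution functions are uniformly within $\varepsilon$ of the true ones. We work on this event.

If $0<u<1-\varepsilon$ and $z=F_i^{-1}(1-u)$, then $\mathbb F_i(z)\ge1-u-\varepsilon$. Hence $\hat R_i(u+\varepsilon)\ge1-\mathbb G_i(z)\ge R_i(u)-\varepsilon$. This argument is symmetric in the true and empirical functions, and other values of $u$ are trivial. So for all real $u$,
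$$R_i(u)\le\hat R_i(u+\varepsilon)+\varepsilon,\qquad\hat R_i(u)\le R_i(u+\varepsilon)+\varepsilon, \tag{10}$$
and likewise for $T_i$. It follows that $R_i(p)\in[\hat R^-(p),\hat R^+(p)]$, that $T_i(q)\in[\hat T^-(q),\hat T^+(q)]$, and that $\hat w_{p,q}\le w_{p,q}$.

*Step 2: fixed cut-offs.* Fix a marker and drop its index. Let $p'$ and $q'$ be the empirical frequencies of $\{U\le p\}$ and $\{V\le q\}$. They are within $\varepsilon$ of $p$ and $q$. The kernel $\chi=\mathbf 1\{U\le p,\,V>q,\,\xi<\eta\}$ has mean $\theta_{p,q}$. Its average over all $\alpha\beta$ pairs is $\hat\theta_{p',q'}$. By (8), its Hoeffding decomposition is
$$\hat\theta_{p',q'}-\theta_{p,q}=\nu_0\big(\mathbf 1\{U\le p\}(Y-q)_+\big)+\nu_1\big(\mathbf 1\{V>q\}(p-X)_+\big)+(\nu_0\otimes\nu_1)\chi. \tag{11}$$

For fixed $\eta$, the kernel is the indicator of an interval in $\xi$. So $|\nu_0\chi(\cdot,\eta)|\le2\varepsilon$ whenever $\|\mathbb F-F\|_\infty\le\varepsilon$. Apply Hoeffding's inequality conditionally on the first sample, and take a union bound. With high probability the last term of (11) is at most $C\varepsilon\sqrt{(\log n)/n}\le C(\log n)/n$ in absolute value, for all $p,q\in n^{-1}\mathbb Z\cap[0,1]$.

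By Bernstein's inequality, with high probability each grid interval of length $1/n$ contains at most $C\log n$ of the $U$'s and of the $V$'s. The bound therefore extends to all $(p,q)$.

*Step 3: estimated cut-offs.* By (1),
$$\hat\theta_{p,q}-\hat\theta_{p',q'}=\int_{p'}^p(\hat R(u)-q)_+\,du+\int_q^{q'}(p'-\hat T(v))_+\,dv.$$
The first integrand is within $\hat R^+(p)-\hat R^-(p)$ of $(R(p)-q)_+$. In the second, $\hat T(v)\in[\hat T^-(q)+\varepsilon,\hat T^+(q)-\varepsilon]$, so that integrand is within $\hat T^+(q)-\hat T^-(q)$ of $(p-T(q))_+$. Up to an error of at most $\varepsilon\hat w_{p,q}$, the right side thus equals
$$(p-p')(R(p)-q)_++(q'-q)(p-T(q))_+.$$
Here $p-p'=\nu_0\mathbf 1\{U>p\}$ and $q'-q=\nu_1\mathbf 1\{V\le q\}$. By (8),
$$\begin{aligned}[Y]_q^{R(p)}&=\mathbf 1\{U\le p\}(Y-q)_++\mathbf 1\{U>p\}(R(p)-q)_+,\\(p-T(q))_+-[X]_{T(q)}^p&=\mathbf 1\{V>q\}(p-X)_++\mathbf 1\{V\le q\}(p-T(q))_+.\end{aligned} \tag{12}$$
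Combining this with (11), we obtain for each marker
$$\Big|\hat\theta_{p,q}(i)-\theta_{p,q}(i)-\nu_0[Y_i]_q^{R_i(p)}+\nu_1[X_i]_{T_i(q)}^p\Big|\le\varepsilon\hat w_{p,q}+C(\log n)/n.$$

The events $\{Y_2>y\}$ and $\{X_2>x\}$ are half-lines in $\xi(2)$ and $\eta(2)$. Hence $b\mapsto\nu_0[Y_2]_q^b$ and $a\mapsto\nu_1[X_2]_a^p$ are $\varepsilon$-Lipschitz. Replacing $R_2(p),T_2(q)$ by $R_1(p),T_1(q)$ therefore costs at most another $\varepsilon\hat w_{p,q}$. This proves (4).

*Step 4: standard errors.* Since $\operatorname{var}(f_I^2)\le\mathrm Ef_I^2$, Bernstein's inequality gives, with high probability and for all $I\in\mathcal I_2$,
$$|\nu_0f_I^2|\le C\sqrt{\mathrm Ef_I^2\,(\log n)/n}+C(\log n)/n.$$
So the empirical and true $L^2$ norms of $f_I$ differ by at most $C\sqrt{(\log n)/n}$. This extends to all $I$ through $I^\circ$, and the same holds for $g_I$.

Replacing the placement values by their estimates changes each value of $f_{p,q}$ or $g_{p,q}$ by at most $2\varepsilon$. Widening $[q,R_1(p)]$ to $[q,\hat R^+(p)]$ and $[T_1(q),p]$ to $[\hat T^-(q),p]$ increases each absolute value by an amount in $[0,\hat w_{p,q}]$. For $(p,q)=(1,0)$ the widening has no effect. The triangle inequality now gives (5).

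*Step 5: regular sequences.* By (5) and regularity, $\hat s_{p,q}/s_{p,q}$ and $\hat s_{1,0}/s_{1,0}$ are both $1+o_P(1/\sqrt{\log n})$. By monotonicity and homogeneity, so is $\tau(\hat s_{p,q},\hat s_{1,0})/\tau(s_{p,q},s_{1,0})$. Also $\varepsilon_nw_{p,q}+\rho_n=o(s_{p,q})$. Thus (6) follows from (4). ∎

### Proof of Lemma 2

The case $S=0$ is trivial, so we may rescale to $S=1$. Write $v(I)=s(I)^2$. We construct intervals $I^*\subset[0,1]$ such that
$$|I^*|=v(I),\qquad|I^*\cap J^*|\le\operatorname{cov}(W(I),W(J))\qquad(I,J\in\mathcal I_j). \tag{13}$$
If $I\subset J$, additivity and nonnegativity give $\operatorname{cov}(W(I),W(J))\ge v(I)$. The inequality in (13) is then automatic. For $j=1$ all pairs are nested, and we take $I^*=[0,v(I)]$.

For $j=2$, let $m(t)=\operatorname{cov}(W((0,t]),W((0,2]))$ at the grid points. This function is nondecreasing from $0$ to $1$. For $I=(t_1,t_2]$ we have $m(I):=m(t_2)-m(t_1)\ge v(I)$. Let $I^*$ be the interval of length $v(I)$ with the same midpoint as $[m(t_1),m(t_2)]$. Then $I^*\subset[m(t_1),m(t_2)]$, so (13) holds for disjoint $I,J$.

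In the remaining case, $I=A_1\cup A_2$ and $J=A_2\cup A_3$ for consecutive intervals $A_1,A_2,A_3$. The midpoints of $I^*$ and $J^*$ are $(m(A_1)+m(A_3))/2$ apart. Hence
$$2|I^*\cap J^*|\le\big(v(I)+v(J)-m(A_1)-m(A_3)\big)_+.$$
On the other hand,
$$2\operatorname{cov}(W(I),W(J))=v(I)+v(J)-\operatorname{var}(W(A_1)-W(A_3))\ge v(I)+v(J)-v(A_1)-v(A_3).$$
Since $v\le m$ and the covariance is nonnegative, (13) follows.

By (13), the increments of $B$ over the intervals $I^*$ have the same variances as the $W(I)$ and no larger covariances. Let $D$ be the convex set $\{x:x_I\le\tau(s(I),1)\text{ for all }I\in\mathcal I_j\}$. Slepian's inequality gives
$$\Pr\{W\in D\}\ge\pi_j(c)>1/2.$$

It remains to remove $Z'$. We use a variant of the known fact that central sections do not decrease the Gaussian measure of a convex set of measure at least $1/2$ (see [3]). Let $\psi(y)=\Pr\{Z+y\in D\}$ and $a=\Phi^{-1}(\psi(0))$. Write $Z$ as a linear image of a standard normal vector. If $\psi(y)$ and $\psi(-y)$ are positive, Ehrhard's inequality gives
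$$\Phi^{-1}(\psi(y))+\Phi^{-1}(\psi(-y))\le2a.$$
For all $t$ we have $\Phi(a+t)+\Phi(a-t)\le\max(2\Phi(a),1)$. Therefore $\psi(y)+\psi(-y)\le\max(2\psi(0),1)$, and this is also true if one of the two terms vanishes. Since $Z'$ is symmetric, averaging over $y=Z'$ yields
$$\Pr\{W\in D\}\le\max(\psi(0),1/2).$$
The left side exceeds $1/2$, so $\psi(0)\ge\pi_j(c)$. ∎

### Proof of Theorem 2

*Lower bound on the coverage.* Let $S=s_{1,0}$ and $\sigma(I)^2=\operatorname{var}L(I)$, so that $\sigma(I)\le s(I)$. Each $L(I)$ is a sum of $n$ independent centred terms bounded by $C/n$. By Bernstein's inequality, with high probability
$$|L(I)|\le C\sigma(I)\sqrt{\log n}+C(\log n)/n\qquad\text{for all }I\in\mathcal I_2. \tag{14}$$

Let $Z$ be a centred Gaussian process with the covariance of $L$. With independent standard normal $N_0,N_1$, independent of $Z$, put
$$Z'(I)=N_0\,\mathrm Ef_I/\sqrt\alpha+N_1\,\mathrm Eg_I/\sqrt\beta.$$
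Then $Z+Z'$ has covariance $\mathrm Ef_If_J/\alpha+\mathrm Eg_Ig_J/\beta$. This is nonnegative by (9), and the variances are $s(I)^2$. So Lemma 2 applies.

Call $I\in\mathcal I_j$ *large* if $\sigma(I)\ge(\log n)^4/n$. Apply the Gaussian approximation to the vector of all $L(I)/\sigma(I)$ with $I$ large. Its dimension is $O(n^2)$ and $M\le C(\log n)^{-4}$. Together with Lemma 2, this gives, for every $P$,
$$\Pr\{L(I)\le\tau(s(I),S)\text{ for all large }I\}\ge\pi_j(c)-C(\log n)^{-1/6}. \tag{15}$$

Assume (4), (5), (14) and the event in (15). Take $(p,q)\in\mathcal W_j$ and let $I=I_{p,q}^\circ$. Then $|L_{p,q}-L(I)|\le C/n$. If $I$ is empty or not large, (14) gives $L(I)\le C(\log n)^{9/2}/n$.

If $I$ is large, put $s=s(I)$ and $c'=\min\{c(S^2/s^2),\,C\sqrt{\log n}\}$. By (14) and (15), $L(I)\le sc'$. Since $s\le s_{p,q}\le S$, (5) shows that $(\hat s_{p,q},\hat s_{1,0})\ge(1-r_n/s)(s,S)$ in both coordinates. For large $n$ we have $r_n<s$, and so
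$$\tau(\hat s_{p,q},\hat s_{1,0})\ge(1-r_n/s)\,\tau(s,S)\ge(s-r_n)c'\ge L(I)-C(\log n)/n.$$

In both cases, (4) yields
$$\hat\Delta_{p,q}-\Delta_{p,q}\le\tau(\hat s_{p,q},\hat s_{1,0})+3\varepsilon_n\hat w_{p,q}+C(\log n)^{9/2}/n.$$
The last term is eventually below $\rho_n$. Hence $\Delta_{p,q}\ge\hat\ell_{p,q}$ on all of $\mathcal W_j$, and the lower limit of the infimum is at least $\pi_j(c)$.

*Upper bound on the coverage.* Take the stratified model with $u_k=k/K$. Consider only the windows $(u_l,R(u_k))$ with $k<l$, and with $k=0$ if $j=1$. They have $\Delta_{p,q}=0$ and convergent gains, so (6) applies. Put $m_k=(v_1+\dots+v_k)/(v_1+\dots+v_K)$. By (6), (7) and the portmanteau theorem, the upper limit of the coverage is at most
$$\Pr\{B(m_l)-B(m_k)\le\tau(\sqrt{m_l-m_k},1)\text{ for all these }k,l\}.$$
By (7), the grid $(m_k)$ has mesh $O(1/K)$. Both $B$ and $c$ are continuous. So a path that violates an inequality in the definition of $\pi_j(c)$ also violates a grid inequality for all large $K$. By Fatou's lemma, the upper limit of the last probability as $K\to\infty$ is at most $\pi_j(c)$. ∎

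### Proof of Theorem 3

(a) We drop the subscripts $p,q$. Regularity gives $\gamma=O(n)$, so $c(\gamma)=O(\sqrt{\log n})$ and (6) holds. By passing to subsequences we may assume that $\Delta/s-c(\gamma)\to x\in[-\infty,\infty]$. If $x$ is infinite, the claim follows from $\operatorname{var}L\le s^2$ and Chebyshev's inequality.

If $x$ is finite, then $\Delta=O(s\sqrt{\log n})$. The two expressions in (12) have means $\theta(i)+(1-p)(R_i(p)-q)_+$ and $\theta(i)+q(p-T_i(q))_+$. Since $|R_1(p)-R_2(p)|$ and $|T_1(q)-T_2(q)|$ are at most $w$, both $\mathrm Ef$ and $\mathrm Eg$ are within $2w$ of $\Delta$. Thus
$$0\le s^2-\operatorname{var}L\le C(|\Delta|+2w)^2/n=o(s^2).$$
The summands of $L/s$ are bounded by $C/(ns)\to0$. Lindeberg's theorem gives $L/s\rightsquigarrow N(0,1)$, and the claim follows from (6).

(b) *The null distribution and the windows.* Let $K$ be large and $b=\sqrt{2\log K}$. We take $P_0$ to be a stratified model and define $K$ windows.

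- For $j=2$, let $u_k=k/K$, and let window $k$ be $(u_k,R(u_{k-1}))$.
- For $j=1$, let $u_k=K^{k-K}$ for $k\ge1$, and let window $k$ be $(u_k,0)$.

Let $\bar v_k$ and $\bar\gamma_k$ be the limits of $ns_{p,q}^2$ and $\gamma_{p,q}$ for window $k$. For $j=2$, (7) gives $\bar v_k=v_k$ and $\bar\gamma_k=O(K)$. For $j=1$, it gives $\bar v_k=v_1+\dots+v_k=v_k(1+O(K^{-3}))$ and $\bar\gamma_k=O(K^{3K})$. In both cases $\max_k\Gamma_j(\bar\gamma_k)\le b+o(1)$ as $K\to\infty$. We can therefore choose $\mu=b+x+o(1)$ such that
$$\mu\sqrt{v_k/\bar v_k}\ge\Gamma_j(\bar\gamma_k)+x\qquad\text{for all }k\le K. \tag{16}$$

*The alternatives.* Fix $K$. For large $n$, let $P_{n,k}$ have densities $1+\mu f_k/(\alpha s_k)$ and $1+\mu g_k/(\beta s_k)$ with respect to the two components of $P_0$. These densities are $1+O(n^{-1/2})$ uniformly. By Taylor expansion and the law of large numbers, the likelihood ratio of the whole sample satisfies
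$$\log\Lambda_{n,k}=\mu L_k/s_k-\mu^2/2+o_P(1)\qquad\text{under }P_0. \tag{17}$$

The marginal distribution functions of $P_{n,k}$ are within $O(n^{-1/2})$ of those of $P_0$. The argument for (10) shows that its curves $R_i,T_i$ are uniformly within $O(n^{-1/2})$ of $R,R^{-1}$. So for window $k$ under $P_{n,k}$ we have $w_{p,q}=O(\varepsilon_n)$, and $f_{p,q},g_{p,q}$ converge uniformly to their versions under $P_0$. The sequence is therefore regular, with $ns_{p,q}^2\to\bar v_k$ and $\gamma_{p,q}\to\bar\gamma_k$.

Under $P_{n,k}$, (4) and Lindeberg's theorem give $\sqrt n(\hat\Delta_{p,q}-\Delta_{p,q})\rightsquigarrow N(0,\bar v_k)$. On the other hand, (4) under $P_0$, together with (7), (17) and Le Cam's third lemma, gives $\sqrt n\,\hat\Delta_{p,q}\rightsquigarrow N(\mu\sqrt{v_k},\bar v_k)$ under $P_{n,k}$. Hence $\sqrt n\,\Delta_{p,q}\to\mu\sqrt{v_k}$. By (16), each of the $K$ sequences has the required effect size.

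*The power bound.* Let
$$\Lambda_n'=\frac1K\sum_{k=1}^K\Lambda_{n,k}\mathbf 1\{\Lambda_{n,k}\le e^{\mu b-\mu^2/2}\}.$$
By (7) and (17), the $\Lambda_{n,k}$ converge jointly in distribution under $P_0$ to $e^{\mu N_k-\mu^2/2}$, with independent standard normal $N_k$. Since $\Lambda_n'$ is bounded, its moments converge. With Mills' inequality we obtain
$$\mathrm E_{P_0}\Lambda_n'\to\Phi(b-\mu),\qquad\lim_n\operatorname{var}_{P_0}\Lambda_n'\le\frac{e^{\mu^2}\Phi(b-2\mu)}K\le\frac{e^{-(\mu-b)^2}}{2\mu-b}.$$
For any test $\varphi_n$,
$$\min_k\mathrm E_{P_{n,k}}\varphi_n\le\mathrm E_{P_0}\Big[\varphi_n\,\frac1K\sum_k\Lambda_{n,k}\Big]\le\mathrm E_{P_0}\varphi_n\cdot\mathrm E_{P_0}\Lambda_n'+\sqrt{\operatorname{var}_{P_0}\Lambda_n'}+1-\mathrm E_{P_0}\Lambda_n'.$$
The upper limit in $n$ is at most $\delta\Phi(b-\mu)+\Phi(\mu-b)+(2\mu-b)^{-1/2}$. As $K\to\infty$, this tends to $\delta+(1-\delta)\Phi(x)$. Choose $K$ so that the excess is below $\zeta$; this choice does not depend on the tests. For each $n$, take the minimising $P_{n,k}$ together with its window. ∎
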